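# The Cut Complexity of Envy-Free Cake Cutting with Unequal Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many cuts are needed to divide an interval without envy among $n$ agents with unequal entitlements, with or without the requirement that bundle lengths equal the entitlements. For equal entitlements, $n-1$ cuts suffice, and $2n-2$ cuts also give equal lengths when $n$ is a prime power. We first show that for unequal entitlements the worst-case cut complexity is $\Theta(n^2)$ in both models. The previous lower bound was $2n-2$. We then show that linear bounds fail even for arbitrarily small differences between the shares: *every* entitlement vector with pairwise distinct entries requires $\Omega(n\log n/\log\log n)$ cuts for some valuations. Finally, we show that the classical method of cloning agents is close to the only source of linear bounds. Without the length constraint, integer entitlements with total $D$ have worst-case cut complexity $\Theta(\min\{D,n^2\})$. Moreover, if $O(n)$ cuts suffice for all valuations, then all but an arbitrarily small fraction of the entitlements are bounded integer multiples of a common unit.

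## 1 Introduction

Cake cutting models the division of a heterogeneous resource among agents who value its parts differently. The agents often have different claims, as do heirs to an estate or partners who invested different sums. If agent $i$ is entitled to a fraction $w_i$, an allocation is envy-free when each agent's own bundle has the highest value per unit of entitlement, as judged by that agent. Such allocations always exist [6].

A share of land or time is of little use when it is scattered in many fragments, so we want few cuts. For equal entitlements, Stromquist [11] showed that $n-1$ cuts suffice. Kawase, Roy, and Sanpui [8] studied the additional requirement that all bundles have the same length. They showed that the cut complexity is then $2n-2$ for proportionality, and also for envy-freeness when $n$ is a prime power. Proportionality with unequal entitlements needs at most $3n-4$ cuts [4].

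These results suggest that fairness to individuals costs only a constant number of pieces per agent. We show that this is false for envy-freeness with unequal shares, however close to equal the shares are. We count only cuts that remain in the final allocation, so our lower bounds apply even to a divider who knows all valuations.

### 1.1 Our Results

For an entitlement vector $w$, let $\kappa(w)$ be the least number of cuts that suffices for an envy-free allocation under all valuations. Let $\kappa^{\mathrm{len}}(w)$ be the corresponding number when agent $i$ must also receive length exactly $w_i$. All our lower bounds are proved for $\kappa$, and therefore hold for $\kappa^{\mathrm{len}}$.

Our first result determines the worst case up to a constant factor (Theorem 2):
$$
\lfloor n^2/4\rfloor\le\max_w\kappa(w)\le\max_w\kappa^{\mathrm{len}}(w)\le 2n(n-1).
$$
Thus envy-freeness can need the same order of cuts as a division on which all agents agree exactly. The worst case remains quadratic if envy by any constant factor is tolerated (Proposition 2). A bound for arbitrary $w$ (Theorem 3) shows that the largest value of $\kappa$ for integer entitlements with total $D$ is $\Theta(\min\{D,n^2\})$. It also shows that a uniformly random $w$ has $\kappa(w)=\Omega(n^{3/2})$ with high probability.

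These bounds use entitlements of very different sizes. Our second result needs no such disparity. Whenever the entries of $w$ are pairwise distinct,
$$
\kappa(w)=\Omega\!\left(\frac{n\log n}{\log\log n}\right)
$$
with an absolute implied constant (Theorem 4). Hence the linear bounds for envy-freeness in [8, 11] fail on a dense open set of entitlement vectors when $n$ is large. Two entitlement values already cause growth. If half of the agents hold $Q$ shares and the others hold $Q+1$, then $\kappa(w)=\Theta(nQ)$ for $Q\le\log n/\log\log n$ (Theorem 5).

Our third result describes the vectors with linear cut complexity. If $\kappa(w)\le Cn$ and $n$ is large, then all but $\varepsilon n$ entitlements lie in a set $\{u,2u,\dots,Qu\}$, where $Q$ depends only on $C$ and $\varepsilon$ (Theorem 6). For a fixed list of entitlement types, each held by equally many agents, $\kappa$ is linear if and only if all ratios between the types are rational (Corollary 4).

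### 1.2 Related Work

The closest work is that of Segal-Halevi [10], who showed that proportionality with unequal entitlements can require $2n-2$ cuts. To our knowledge, this was also the best lower bound for envy-freeness. He proved an upper bound of $O(n\log n)$ for proportionality, which Crew, Narayanan, and Spirkl [4] improved to $3n-4$. Together with their bound, Theorem 2 separates the two fairness notions by a factor of order $n$.

Barman, Ebadian, Latifian, and Shah [1] asked whether $O(n)$ cuts suffice for envy-freeness when all bundles must have equal market value. Kawase, Roy, and Sanpui [8] obtained the prime-power bound from the constrained necklace-splitting theorem [7], and proved $O(n^{1.525})$ for general $n$. We do not settle that question. Theorem 4 shows that a positive answer cannot extend to any neighborhood of the equal entitlement vector.

Two ingredients of our constructions have precedents. Segal-Halevi's example combines one heavy agent with many light ones. Stromquist and Woodall [12] use interleaved supports and the arithmetic of the target ratio to show that their exact-share theorem is tight. Envy-freeness imposes inequalities rather than exact shares, so our proofs must also control the slack that agents can gain through additional cuts.

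Query complexity is a different measure. Envy-freeness with equal entitlements requires $\Omega(n^2)$ queries [9], although $n-1$ cuts suffice. For queries with unequal entitlements, see [2, 5]. For the welfare cost of weighted fairness, see [3].

## 2 Preliminaries

The cake is $[0,1]$, and $\lambda$ denotes length. There are $n\ge2$ agents. Agent $i$ has a valuation $v_i$, which is a nonatomic Borel probability measure, and an entitlement $w_i>0$, where $\sum_iw_i=1$. An allocation is a partition $(C_1,\dots,C_n)$ of the cake. It is *$w$-envy-free* if
$$
\frac{v_i(C_i)}{w_i}\ge\frac{v_i(C_j)}{w_j}\qquad\text{for all } i,j.
$$
Multiplying by $w_j$ and summing over $j$ gives proportionality:
$$
v_i(C_i)\ge w_i. \tag{1}
$$

An allocation with $q$ cuts distributes $p=q+1$ consecutive intervals, called *pieces*. We write $r_i$ for the number of pieces in $C_i$, so that $\sum_ir_i=p$. By (1), every bundle is nonempty, and hence $n-1\le\kappa(w)\le\kappa^{\mathrm{len}}(w)$. Logarithms are natural, and $\|x\|$ is the distance from $x$ to the nearest integer.

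The following known results are used only for upper bounds.

**Theorem 1.**

1. *(Stromquist and Woodall [12].) For $d\ge2$ nonatomic probability measures on $[0,1]$ and $\alpha\in[0,1]$, there is a set, defined by at most $2d-2$ cuts, to which each measure assigns value $\alpha$.*
2. *(Stromquist [11].) Any $D$ agents with equal entitlements have an envy-free allocation with $D-1$ cuts.*
3. *(Kawase, Roy, and Sanpui [8], using [7].) If $D$ is a prime power, they have an equal-length envy-free allocation with at most $2D-2$ cuts.*

The standard peeling and cloning arguments (see [8, 10]) give the following bounds.

**Proposition 1.** *Every $w$ satisfies $\kappa^{\mathrm{len}}(w)\le2n(n-1)$. If $D$ is a positive integer and every $Dw_i$ is an integer, then $\kappa(w)\le D-1$. If, in addition, $D$ is a prime power, then $\kappa^{\mathrm{len}}(w)\le2D-2$.*

*Proof.* For $j=1,\dots,n-1$, concatenate the unallocated pieces and normalize $\lambda,v_1,\dots,v_n$ on them. Apply Theorem 1(1) with $\alpha=w_j/(w_j+\dots+w_n)$, and give the resulting set to agent $j$. Agent $n$ receives the rest. Each step adds at most $2n$ cuts, and all $n+1$ measures assign value $w_j$ to $C_j$.

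For the other claims, replace agent $i$ by $Dw_i$ clones and apply Theorem 1(2) or 1(3). Every clone of $i$ receives a bundle of the largest $v_i$-value, say $M_i$. After merging clones, $v_i(C_i)=Dw_iM_i$ and $v_i(C_j)\le Dw_jM_i$. ∎

## 3 Periodic Valuations

All our instances repeat one pattern $m$ times. In such an instance, each piece can add only a little to an agent's surplus, while values are integer multiples of $1/m$ except where a cut interferes.

Fix an integer $m\ge1$. A *window* is an interval $J=[a,a')\subseteq[0,1)$ of positive length. Its *cells* are the intervals $(z+J)/m$ for $z=0,\dots,m-1$. Let $v_J$ be the uniform probability measure on their union. In particular, $v_{[0,1)}=\lambda$. A profile is *$m$-periodic* if every agent has valuation $v_J$ for some window $J$.

For $X\subseteq[0,1]$, define the integer-valued function
$$
c_X(\theta)=\bigl|\{z\in\{0,\dots,m-1\}:(z+\theta)/m\in X\}\bigr|,\qquad\theta\in[0,1).
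$$
We write $\langle g\rangle_J$ for the average of a function $g$ over $J$.

**Lemma 1.** *Let $X$ be a union of $r$ disjoint intervals.*

1. *Every window $J$ satisfies $m\,v_J(X)=\langle c_X\rangle_J$.*
2. *Every window $J$ satisfies $|v_J(X)-\lambda(X)|\le r/m$.*
3. *In any family of disjoint windows, $c_X$ is constant on the interior of all but at most $2r$ of them.*

*Proof.* The cells of $J$ have total length $\lambda(J)$, and $X$ meets them in length $\frac1m\int_Jc_X$. This proves the first claim.

The number of terms of an arithmetic progression with step $1/m$ in an interval $I$ differs from $m\lambda(I)$ by at most one. Thus $|c_X-m\lambda(X)|\le r$, and averaging proves the second claim.

Finally, $c_X$ can change only at the fractional parts of the numbers $mx$, where $x$ is one of the at most $2r$ endpoints of $X$. ∎

**Lemma 2.** *For an $m$-periodic profile, every $w$-envy-free allocation with $p$ pieces satisfies*
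$$
\sum_{i=1}^n m\bigl(v_i(C_i)-w_i\bigr)\le p,
$$
*and every summand is nonnegative.*

*Proof.* Lemma 1(2) gives $\sum_iv_i(C_i)\le\sum_i(\lambda(C_i)+r_i/m)\le1+p/m$. Nonnegativity follows from (1). ∎

## 4 Worst-Case Cut Complexity

A heavy agent cannot gain much relative surplus with few cuts. A light bundle must therefore be spread thinly over the supports of many heavy agents, and each support it visits costs a cut.

### 4.1 The Quadratic Bound

**Theorem 2.** *For every $n\ge2$,*
$$
\lfloor n^2/4\rfloor\le\max_w\kappa(w)\le\max_w\kappa^{\mathrm{len}}(w)\le2n(n-1).
$$

*Proof.* The upper bound is Proposition 1. For the lower bound, take $s=\lfloor n/2\rfloor$ *light* agents with entitlement $n^{-6}$. The other $h=n-s$ agents are *heavy* and share the remaining entitlement equally, so each has at least $1/n$.

Put $m=n^4$. Partition $[0,1)$ into $h$ windows of equal length, one for each heavy agent. The heavy valuations then have average $\lambda$. Give every light agent the valuation $\lambda$.

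Consider a $w$-envy-free allocation with $p$ pieces. We may assume $p\le n^2$. For heavy $i$, put $\rho_i=v_i(C_i)/w_i\ge1$. Lemma 2 gives
$$
\sum_{i\text{ heavy}}(\rho_i-1)\le\frac{np}{m}\le\frac1n.
$$
Fix a light agent $j$, and put $x_i=v_i(C_j)/w_j$ for heavy $i$. Envy-freeness gives $x_i\le\rho_i<2$, and (1) gives $\sum_ix_i\ge h$. If some $x_i$ were zero, this sum would be at most $h-1+1/n$. Hence every light bundle has positive value to every heavy agent.

Now fix a heavy agent. The light bundles together are worth less than $2sn^{-6}<1/m$ to this agent, so they do not fill any of its cells. A cell that meets $d$ light bundles in positive length therefore contains at least $d$ cuts in its interior. Thus the cells of each heavy agent contain at least $s$ interior cuts. All these cells are disjoint, so there are at least $sh=\lfloor n^2/4\rfloor$ cuts. ∎

The quadratic growth does not depend on exact envy-freeness.

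**Proposition 2.** *For every $\alpha\ge1$ and $n\ge2$, there are entitlements and valuations such that every allocation satisfying $\alpha\,v_i(C_i)/w_i\ge v_i(C_j)/w_j$ for all $i,j$ has at least $\lfloor n^2/4\rfloor/(10\alpha^3)$ pieces.*

*Proof.* Use the preceding instance and notation, with light entitlement $1/(10\alpha^2m)$. Again assume $p\le n^2$. By Lemma 1(2), the value of any bundle to any agent is within $1/n$ of its length.

Some heavy agent $k$ has $\lambda(C_k)\le2/n$, and hence $v_k(C_k)\le3/n$. Every heavy agent $i$ then satisfies $v_k(C_i)\le3\alpha/n$, so $v_i(C_i)\le5\alpha/n$ and $\rho_i\le5\alpha$.

Fix a light agent $j$. We have $x_i\le5\alpha^2$ for every heavy $i$. Summing the conditions of agent $j$ as in (1) gives $\lambda(C_j)\ge w_j/\alpha$, so $\sum_ix_i\ge h/\alpha$. Thus at least $h/(5\alpha^3)$ of the $x_i$ are positive. On each corresponding window, the integer-valued function $c_{C_j}$ has average $mw_jx_i\in(0,1/2]$, so it is not constant there. Lemma 1(3) gives $r_j\ge h/(10\alpha^3)$. Sum over the light agents. ∎

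### 4.2 A Bound for Every Entitlement Vector

Windows of unequal lengths adapt the construction to any $w$.

**Theorem 3.** *If $w_1\le\dots\le w_n$ and $1\le s<n$, then*
$$
\kappa(w)+1\ge\frac1{10}\sum_{i>s}\min\Bigl\{s,\frac{w_i}{w_s}\Bigr\}.
$$

*Proof.* For $i>s$, put $a_i=\min\{s,w_i/w_s\}$, and let $A=\sum_{i>s}a_i$. Put $m=\lfloor1/(2w_s)\rfloor$. Since $w_s\le1/2$, we have $m\ge1$ and $m\ge1/(4w_s)$. In particular, $a_i\le4mw_i$.

Partition $[0,1)$ into windows $J_i$ of lengths $a_i/A$ for $i>s$. Give agent $i>s$ the valuation $v_{J_i}$, and give the other agents the valuation $\lambda$. Then $\sum_{i>s}a_iv_i=A\lambda$.

Consider a $w$-envy-free allocation with $p$ pieces, and put $\rho_i=v_i(C_i)/w_i\ge1$. By Lemma 2,
$$
\sum_{i>s}a_i(\rho_i-1)\le4p. \tag{2}
$$
Choose $j\le s$ with $r_j\le p/s$, and put $x_i=v_i(C_j)/w_j\le\rho_i$ for $i>s$. By (1), $\sum_{i>s}a_ix_i\ge A$.

Let $F=\{i>s:0<x_i<2\}$. For $i\in F$, the average of $c_{C_j}$ over $J_i$ is $mw_jx_i\in(0,1)$, which is not an integer. Lemma 1(3) therefore gives $|F|\le2p/s$.

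For $i\in F$, we have $x_i\le1+(\rho_i-1)$. For $i\notin F$, either $x_i=0$ or $x_i\ge2$, and in both cases $x_i\le2(\rho_i-1)$. Using $a_i\le s$ and (2), we obtain
$$
A\le\sum_{i>s}a_ix_i\le s|F|+2\sum_{i>s}a_i(\rho_i-1)\le10p.\qquad∎
$$

For integer entitlements, the better of cloning and peeling is therefore optimal up to a constant factor in the worst case.

**Corollary 1.** *For integers $D\ge n\ge2$, the maximum of $\kappa(w)$ over all $w$ with $Dw$ integral is $\Theta(\min\{D,n^2\})$. The same holds for $\kappa^{\mathrm{len}}$ when $D$ is a prime power.*

*Proof.* Proposition 1 gives the upper bounds. For the lower bound, give one share to each of $s=\lfloor n/2\rfloor\ge n/3$ agents, and distribute the other $D-s$ shares as evenly as possible among the rest. Each of the latter receives at least $\lfloor D/n\rfloor\ge D/(2n)$ shares. Theorem 3 gives $\kappa(w)+1\ge\min\{D,n^2\}/60$. ∎

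**Corollary 2.** *If $w$ is uniformly distributed on the simplex, then $\kappa(w)=\Omega(n^{3/2})$ with probability tending to one.*

*Proof.* The vector $w$ is proportional to a vector of $n$ independent exponential variables with mean one. With probability tending to one, at least $s=\lfloor\sqrt n\rfloor$ of them are at most $2/\sqrt n$, and at least $n/3$ exceed one. Apply Theorem 3. ∎

## 5 Cut Complexity for Distinct Entitlements

Theorem 3 is only linear when all entitlements are comparable. For that case we use a different obstruction.

Two agents with the same window must receive the same value per unit of entitlement. If their entitlements differ, integrality can force their bundles to disagree on most small subwindows. An agent who values only one subwindow compares its bundle with the better of the two. On average, such an agent therefore needs more surplus than the original pair. We repeat this along a tree of nested windows and compare the accumulated surplus with Lemma 2.

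### 5.1 The Tree Lemma

Fix $m$ and a reference entitlement $\tau>0$. For each agent $i$, define
$$
L_i=\bigl\{\tau(a/w_i-m):a\in\mathbb Z\bigr\}.
$$

**Definition 1.** Let $\gamma,R>0$. An ordered pair $(i,j)$ of agents is *$(\gamma,R)$-separated* if $|x-y|\ge\gamma$ for all $x\in L_i\cap[-R,R]$ and $y\in L_j$.

**Lemma 3.** *Suppose that, for some $m$ and $\tau$, there are $k$ disjoint $(\gamma,R)$-separated pairs and $N$ further agents, and that all these $2k+N$ agents have entitlement at least $\tau$. Let $T\ge1$ and $b\ge2$ be integers with $k\ge Tb^T$ and $N\ge b^T$. Then*
$$
\kappa(w)+1\ge\min\Bigl\{\frac{kb}{16T},\ \frac{NR}{16},\ \frac{N\gamma T}{8}\Bigr\}.
$$

*Proof.* For $0\le\ell\le T$, the *nodes of depth $\ell$* are the windows $[ab^{-\ell},(a+1)b^{-\ell})$ with $a=0,\dots,b^\ell-1$. Each node of depth less than $T$ is partitioned by its $b$ children.

Place $\lfloor k/(Tb^\ell)\rfloor\ge k/(2Tb^\ell)$ of the pairs at each node of depth $\ell<T$. Place $\lfloor N/b^T\rfloor\ge N/(2b^T)$ of the further agents at each node of depth $T$. There are enough agents to do this without repetition, and every node is occupied. An agent placed at $J$ has valuation $v_J$. All other agents have valuation $\lambda$.

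Consider a $w$-envy-free allocation with $p$ pieces. We may assume
$$
p\le\frac{kb}{16T}\qquad\text{and}\qquad p\le\frac{NR}{16}, \tag{3}
$$
and must show that $p\ge N\gamma T/8$.

Define
$$
g_i=\tau\Bigl(\frac{c_{C_i}}{w_i}-m\Bigr)
\qquad\text{and}\qquad
U(J)=\max_{1\le j\le n}\langle g_j\rangle_J.
$$
The function $g_i$ takes values in $L_i$. If agent $i$ is placed at $J$, then Lemma 1(1), envy-freeness, and (1) give
$$
U(J)=\langle g_i\rangle_J=\frac{\tau}{w_i}\,m\bigl(v_i(C_i)-w_i\bigr)\ge0. \tag{4}
$$

Let $E_\ell$ be the average of $U$ over the nodes of depth $\ell$. A maximum of averages is at most the average of the maxima, so $E_\ell\le E_{\ell+1}$. Summing (4) over the agents at depth $T$, and using $w_i\ge\tau$ and Lemma 2, gives $NE_T/2\le p$. Hence
$$
0\le E_0\le E_1\le\dots\le E_T\le\frac{2p}{N}. \tag{5}
$$

We now show that each step in this chain is at least $\gamma/4$. Fix $\ell<T$. At each node $J$ of depth $\ell$, select a pair $(i,j)$ placed there that minimizes $r_i+r_j$, and call this minimum $r_J$. Counting pieces gives
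$$
\frac{k}{2Tb^\ell}\sum_Jr_J\le p. \tag{6}
$$
For each child $I$ of $J$, put $x_I=\langle g_i\rangle_I$ and $y_I=\langle g_j\rangle_I$. By (4), both $x_I$ and $y_I$ have average $E_\ell$ over the nodes $I$ of depth $\ell+1$.

Call $I$ *rough* if one of the two selected functions is not constant on its interior. By Lemma 1(3), at most $2r_J$ children of $J$ are rough. By (6) and (3), the fraction of rough nodes at depth $\ell+1$ is at most $4Tp/(kb)\le1/4$.

Call $I$ *far* if $|x_I|>R$. Since $U(I)\ge\max\{x_I,0\}$, we have $|x_I|\le2U(I)-x_I$. By (5), the average of $|x_I|$ is at most $2E_{\ell+1}-E_\ell\le4p/N$. Markov's inequality and (3) show that the fraction of far nodes is at most $1/4$.

At least half of the nodes of depth $\ell+1$ are thus neither rough nor far. At each of them, $x_I\in L_i\cap[-R,R]$ and $y_I\in L_j$, so $|x_I-y_I|\ge\gamma$. Averaging the inequality
$$
U(I)\ge\max\{x_I,y_I\}=\frac{x_I+y_I}{2}+\frac{|x_I-y_I|}{2}
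$$
gives $E_{\ell+1}\ge E_\ell+\gamma/4$. By (5), $\gamma T/4\le2p/N$, as required. ∎

For large $n$, put
$$
T_n=\Bigl\lfloor\frac{\log n}{10\log\log n}\Bigr\rfloor.
$$

**Corollary 3.** *Let $n$ be sufficiently large. Suppose that there are pairs and further agents as in the first sentence of Lemma 3, with $k\ge n/\log^2n$, $N\ge n/3$, and $\gamma\le1$. Then*
$$
\kappa(w)+1\ge\frac n{48}\min\{R,\gamma T_n\}.
$$

*Proof.* Take $T=T_n$ and $b=\lceil\log^4n\rceil\le\log^5n$. Then $b^T\le\sqrt n$, so Lemma 3 applies. Since $T\le\log n$, its first term is at least $n\log^2n/(16T)\ge nT/16$. The other two terms are at least $nR/48$ and $n\gamma T/24$. ∎

### 5.2 Separating Nearly Equal Entitlements

Any nonzero difference between two close entitlements can be magnified by a suitable choice of $m$.

**Lemma 4.** *Let $0<\delta\le1$. If $w_i,w_j\in[\tau,(1+\delta)\tau]$ and $\|m(w_j-w_i)\|\ge1/6$, then $(i,j)$ is $\bigl(\frac1{24},\frac1{12\delta}\bigr)$-separated.*

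*Proof.* Let $x=\tau(a/w_i-m)$ and $y=\tau(a'/w_j-m)$, where $a,a'$ are integers and $|x|\le1/(12\delta)$. Then
$$
a'-a-m(w_j-w_i)=(y-x)\frac{w_j}{\tau}+x\,\frac{w_j-w_i}{\tau}.
$$
Taking absolute values gives $1/6\le2|y-x|+1/12$. ∎

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, every entitlement vector with pairwise distinct entries satisfies*
$$
\kappa^{\mathrm{len}}(w)\ge\kappa(w)\ge c\,\frac{n\log n}{\log\log n}.
$$

*Proof.* Order the agents so that $w_1<\dots<w_n$, and put $s=\lfloor n/3\rfloor$. If $w_{2s}/w_s\ge\log n$, then the terms with $i>2s$ in Theorem 3 give $\kappa(w)=\Omega(n\log n)$. Assume that $w_{2s}/w_s<\log n$.

Put $\delta=1/(12T_n)$. The interval $[w_s,w_{2s}]$ is covered by $O(\delta^{-1}\log\log n)=O(\log n)$ intervals of the form $[\tau,(1+\delta)\tau]$. One of them contains the entitlements of $\Omega(n/\log n)$ of the agents $s+1,\dots,2s$. Fix this $\tau$, and arrange these agents in $\Omega(n/\log n)$ disjoint pairs.

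For each pair, the difference $d=w_j-w_i$ is not an integer. Hence
$$
\frac1M\sum_{m=1}^M\cos(2\pi md)\longrightarrow0\qquad(M\to\infty).
$$
We can therefore fix $m$ such that the average of $\cos(2\pi md)$ over the pairs is at most $1/8$. Let $\beta$ be the fraction of pairs with $\|md\|<1/6$. Their cosines exceed $1/2$, so $\beta/2-(1-\beta)\le1/8$ and $\beta\le3/4$.

By Lemma 4, at least a quarter of the pairs are $(1/24,T_n)$-separated. The agents $2s+1,\dots,n$ number at least $n/3$, and all have entitlement at least $\tau$. Corollary 3 gives $\kappa(w)+1\ge nT_n/1152$. ∎

For two consecutive integer entitlements, the same argument matches the cloning bound over a growing range.

**Theorem 5.** *Let $n$ be even and sufficiently large, and let $Q\ge1$ be an integer. If half of the agents hold $Q$ shares each and the others hold $Q+1$ shares each, then*
$$
\kappa(w)=\Omega\Bigl(n\min\Bigl\{Q,\frac{\log n}{\log\log n}\Bigr\}\Bigr).
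$$
*In particular, $\kappa(w)=\Theta(nQ)$ for $Q\le\log n/\log\log n$.*

*Proof.* There are $D=n(2Q+1)/2$ shares. Put $\tau=Q/D$, $\delta=1/Q$, and $m=\lfloor D/2\rfloor$. Since $\|m/D\|\ge1/3$, Lemma 4 shows that any two agents with different entitlements form a $(1/24,Q/12)$-separated pair. Apply Corollary 3 to $\lfloor n/4\rfloor$ such pairs and all remaining agents. The upper bound is $D-1$ by Proposition 1. ∎

**Remark.** The lower bounds for $\kappa$ persist under two changes to the model. First, they hold if pieces may be discarded, provided that (1) is required along with envy-freeness, because the proofs use completeness only through (1). Second, they hold for strictly positive piecewise constant densities. Indeed, if the valuations $(1-\varepsilon)v_i+\varepsilon\lambda$ admitted a solution with $q$ cuts for arbitrarily small $\varepsilon$, then a subsequence with fixed labels and convergent cut positions would give one for the $v_i$.

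## 6 Entitlements with Linear Cut Complexity

Cloning uses $O(n)$ cuts when the entitlements are bounded integer multiples of a common unit. We prove an approximate converse. The first step is to separate pairs whose ratio need not be close to one.

**Lemma 5.** *Let $R,K\ge1$ and $\gamma=1/(24RK^2)$. Consider finitely many ordered pairs $(i,j)$ with $w_i,w_j\in[\tau,K\tau]$. Suppose that none of the ratios $w_j/w_i$ is a fraction with denominator less than $12RK$. Then, for some $m$, at least a third of the pairs are $(\gamma,R)$-separated.*

*Proof.* Fix a pair and put $\theta=w_j/w_i$. Call an integer $a$ *bad* if $\|a\theta\|<\gamma K$. If $\theta$ is irrational, equidistribution shows that the bad integers have density $2\gamma K$. If $\theta$ has reduced denominator $d\ge12RK$, their density is at most $2\gamma K+1/d$. In both cases it is at most $1/(6RK)$.

Suppose that the pair is not separated for some $m$. Then there are integers $a,a'$ with
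$$
\tau|a/w_i-m|\le R\qquad\text{and}\qquad\tau|a/w_i-a'/w_j|<\gamma.
$$
Thus $a$ is bad and $|a-mw_i|\le RK$.

For $m\le M$, these integers $a$ lie in $[-RK,Mw_i+RK]$. This interval contains at most $Mw_i/(6RK)+o(M)$ bad integers. Each of them accounts for at most $2RK/w_i+1\le3RK/w_i$ values of $m$. Hence the pair fails to be separated for at most $M/2+o(M)$ values of $m\le M$. Averaging over the pairs for large $M$ proves the lemma. ∎

**Theorem 6.** *For every $C\ge1$ and $\varepsilon\in(0,1)$, there are integers $Q$ and $n_0$ with the following property. If $n\ge n_0$ and $\kappa(w)\le Cn$, then there is $u>0$ such that $w_i\in\{u,2u,\dots,Qu\}$ for all but at most $\varepsilon n$ agents $i$.*

*Proof.* Sort the entitlements in nondecreasing order. Take $n$ large in terms of $C$ and $\varepsilon$, and put $s=\lfloor\varepsilon n/4\rfloor\ge\varepsilon n/5$. Since $\kappa(w)+1\le2Cn$, the last $s$ terms in Theorem 3 give
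$$
s\min\{s,w_{n-s}/w_s\}\le20Cn.
$$
Put $K=100C/\varepsilon$ and $\tau=w_s$. Since $s>K$ for large $n$, the *middle* agents $s+1,\dots,n-s$ all have entitlements in $[\tau,K\tau]$.

Define the constants
$$
R=\frac{200C}{\varepsilon},\qquad
\gamma=\frac1{24RK^2},\qquad
T=\Bigl\lceil\frac{100C}{\varepsilon\gamma}\Bigr\rceil,\qquad
b=\Bigl\lceil\frac{1000CT}{\varepsilon}\Bigr\rceil.
$$
Choose a maximal family of disjoint ordered pairs $(i,j)$ of middle agents such that $w_j/w_i$ is not a fraction with denominator less than $12RK$.

Suppose that the family has at least $s$ pairs. Lemma 5 gives an $m$ for which $k\ge s/3$ of them are separated. Apply Lemma 3, using the last $N=s$ agents as the further agents. Its size conditions hold for large $n$, and each of its three terms is at least $5Cn/2$. This contradicts $\kappa(w)+1\le2Cn$.

Thus more than $n-4s\ge(1-\varepsilon)n$ middle agents are unpaired. Fix one of them, say $i$, and put $H=\lceil12RK\rceil$. By maximality, for every unpaired middle agent $j$, the ratio $w_j/w_i\le K$ is a fraction with denominator less than $H$. Take $u=w_i/H!$ and $Q=\lceil K\cdot H!\rceil$. ∎

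For a fixed list of types, the criterion is exact.

**Corollary 4.** *Fix positive reals $\alpha_1,\dots,\alpha_d$. For $n=dt$, let $w$ be proportional to the vector that contains $t$ copies of each $\alpha_a$. If all ratios $\alpha_a/\alpha_{a'}$ are rational, then $\kappa(w)=\Theta(n)$. Otherwise,*
$$
\kappa(w)=\Omega\Bigl(n\sqrt{\frac{\log n}{\log\log n}}\Bigr).
$$
*The implied constants depend on $\alpha_1,\dots,\alpha_d$.*

*Proof.* In the rational case, the entitlements have a common denominator of order $n$, so Proposition 1 applies.

Otherwise, form $\lfloor t/2\rfloor$ disjoint pairs from two types with an irrational ratio. At least $n/2$ agents remain. Let $\tau$ be the smallest entitlement, and let $K$ be the largest ratio between two types. Apply Lemma 5 with $R=\sqrt{T_n}$. Since $\gamma T_n=\sqrt{T_n}/(24K^2)$, Corollary 3 gives the bound. ∎

## 7 Conclusion

Envy-free cake cutting with unequal entitlements has worst-case cut complexity $\Theta(n^2)$, whether or not the lengths are prescribed. Every vector of pairwise distinct entitlements requires $\Omega(n\log n/\log\log n)$ cuts for some valuations. A linear bound is possible only when all but a small fraction of the entitlements are bounded integer multiples of one unit.

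We have not determined the complexity when the entitlements are distinct but within a constant factor of each other. Our bounds for that case are $\Omega(n\log n/\log\log n)$ and $O(n^2)$, and we ask whether $n(\log n)^{O(1)}$ cuts always suffice. We also leave open whether the exceptional set in Theorem 6 can be substantially reduced for such entitlements.
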